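# A sharp batch-size threshold for memoryless stochastic SQP methods under heavy-tailed noise

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study nonconvex optimization with $m$ expectation equality constraints, where objective gradients, constraint values and constraint Jacobians are sampled with bounded $p$th central moments, $p\in(1,2]$. We call a method memoryless if every step is the same, otherwise arbitrary, function of a fresh batch of fixed size. We prove that the sample complexity of such methods jumps when the number of Jacobian samples per step reaches exactly $2m$. With $2m$ Jacobian samples, one gradient sample and one value sample, a determinantal sequential quadratic programming (SQP) method finds an $\epsilon$-KKT point from $\mathcal O(\epsilon^{-\frac{3p-2}{p-1}})$ samples. This is the optimal order for unconstrained problems. With at most $2m-1$ Jacobian samples, every memoryless method loses a factor of at least $\epsilon^{-2}$. If infeasibility is measured in a moment of order greater than $\frac{p}{2(p-1)}$, the exact complexity below the threshold is $\Theta(\epsilon^{-\frac{4p-2}{p-1}})$, and one Jacobian sample attains it. For finite variance the two regimes are $\Theta(\epsilon^{-6})$ and $\Theta(\epsilon^{-4})$. The faster rate extends to problems with non-negativity bounds, which answers a question of Han, Wang, Xu and Zhang on mini-batch SQP methods.

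**Keywords** Expectation constraints, sequential quadratic programming, heavy-tailed noise, batch size, sample complexity, lower bounds

## 1 Introduction

We consider the problem

$$
\min_{x\in\mathbb R^n} f(x)\quad\text{s.t.}\quad c(x)=\mathbf 0, \tag{1.1}
$$

where $f:\mathbb R^n\to\mathbb R$ and $c:\mathbb R^n\to\mathbb R^m$ are smooth, possibly nonconvex, and defined by expectations. At a point $x$, three oracles return unbiased samples $\mathbf G$, $\mathbf C$ and $\mathbf J$ of $\nabla f(x)$, $c(x)$ and $\nabla c(x)\in\mathbb R^{n\times m}$. For some $p\in(1,2]$ and $L\ge1$, they satisfy

$$
\mathbb E\|\mathbf G-\nabla f(x)\|^p\le L^p,\qquad \mathbb E\|\mathbf C-c(x)\|^p\le L^p,\qquad \mathbb E\|\mathbf J-\nabla c(x)\|_F^p\le L^p. \tag{1.2}
$$

This model covers constraints built from insurance losses or importance weights, whose variance may be infinite [1]. Bounds $x\ge\mathbf 0$ are treated in Section 4.4.

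Without constraints, a stochastic gradient method draws one sample, takes a step and discards the sample. With clipping, it reaches the optimal complexity $\epsilon^{-\frac{3p-2}{p-1}}$ [13, 14]. When the constraints are known exactly, stochastic SQP methods also work with one sample per step [2, 3].

When the constraints are sampled, existing SQP methods use one of two devices. The first is a batch that grows polynomially in $1/\epsilon$ [1, 4, 5]. Under (1.2), the mini-batch normalized-step method of Han, Wang, Xu and Zhang [1] uses $\mathcal O(\epsilon^{-\frac{4p-2}{p-1}})$ samples for (1.1), and $\mathcal O(\epsilon^{-\frac{3p+1}{p-1}})$ with bounds. The second device is a running estimate carried between iterations. Cui et al. [6] obtain $\mathcal O(\epsilon^{-3})$ in this way under mean-squared smoothness and Lipschitz Hessians. Fang et al. [7] use momentum with fixed batches and obtain $\mathcal O(\epsilon^{-\frac{6p-4}{p-1}})$ for heavy-tailed equality and inequality constraints. They attribute the doubled exponent to their barrier parameter. Quadratic penalty methods with sampled constraints are studied in [8, 9].

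Han et al. end by asking whether estimators that start afresh at every iteration can lower their limiting bound $\epsilon^{-7}$, as $p\uparrow2$, to $\epsilon^{-6}$. We address the question behind this one: how many samples must a step see if it remembers nothing, and how fast can such a method be?

The closest method we know is that of Vary et al. [10]. It uses two independent constraint samples to form an unbiased tangent direction, relying on the structure of the generalized Stiefel manifold. We use a Gram-determinant field instead. Its deterministic form appears in [11], and determinants are used to remove the inversion bias of sampled Newton steps in [12]. Lower bounds for restricted stochastic gradient schemes appear in [15]. Our lower bound builds on Halmos's observation [16] that the mean of a function of $B$ samples is a polynomial of degree at most $B$ in their law. It also uses sign averaging, in the spirit of Minsky and Papert [17].

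### 1.1 Main Challenges

(1) The SQP direction is a rational function of the Jacobian, so a fixed batch cannot estimate it without bias. Sampled Jacobians may also be singular with constant probability. We need a direction whose mean is exactly tangent and which keeps a finite $p$th moment.

(2) A lower bound must cover every function of the batch. Bias alone does not rule a method out, because a penalty method stores its multiplier in the small violation $c(x)$. We have to quantify the cost of reading that information through a noisy oracle.

### 1.2 Contributions

Our main result is Theorem 5, summarized in Table 1. The exponent does not improve as the Jacobian batch grows from $1$ to $2m-1$. It drops to the unconstrained exponent at $2m$ and stays there. Gradient and value batches of any fixed size do not move the threshold.

| Jacobian samples per step | $1<p<2$ | $p=2$ | Attained by |
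|---|---|---|---|
| $1,\dots,2m-1$ | $\Theta(\epsilon^{-\frac{4p-2}{p-1}})$ $^\dagger$ | $\Theta(\epsilon^{-6})$ | penalty step |
| $2m$ or more | $\Theta(\epsilon^{-\frac{3p-2}{p-1}})$ | $\Theta(\epsilon^{-4})$ | determinantal SQP step |

Table 1: Sample complexity of memoryless methods with fixed batch sizes. $^\dagger$This lower bound measures infeasibility in a moment of order $k>\frac{p}{2(p-1)}$. For $k=1$ we prove $\Omega(\epsilon^{-2-\frac{3p-2}{p-1}})$. The other entries hold for every $k\ge1$.

For problems with non-negativity bounds and a near-active linear independence condition, we obtain $\mathcal O(\epsilon^{-\frac{3p-2}{p-1}})$ samples for all three oracles (Corollary 1). Fresh mini-batches therefore reach $\epsilon^{-4}$, beyond the $\epsilon^{-6}$ sought in [1], and their size need not grow.

### 1.3 Notations, preliminaries and organization

Let $q:=p/(p-1)\ge2$, so that $\frac{3p-2}{p-1}=2+q$ and $\frac{4p-2}{p-1}=2+2q$. We write $[T]=\{1,\dots,T\}$, and $\mathbb E_t$ for expectation given the history before the $t$th batch. The norm $\|\cdot\|$ is Euclidean or spectral. At a point $x$ we abbreviate $g=\nabla f(x)$ and $J=\nabla c(x)$.

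**Assumption 1** *We have $f(x_1)-\inf f\le L$. The quantities $\|\nabla f\|$, $\|c\|$ and $\|\nabla c\|_F$ are at most $L$. The maps $\nabla f$ and $\nabla c$ are $L$-Lipschitz, the latter in the Frobenius norm.*

**Assumption 2** *There are $\nu,\varrho>0$ such that $\nabla c(x)^\top\nabla c(x)\succeq\nu^2I$ on $\mathcal N:=\{x:\|c(x)\|\le\varrho\}$, and $\|c(x_1)\|\le\varrho/2$.*

**Assumption 3** *Oracle calls are unbiased, independent given the query point, and satisfy (1.2).*

Assumption 2 is the regularity condition of [18]. Nothing is assumed about the rank of sampled Jacobians. On $\mathcal N$, define

$$
P=I-J(J^\top J)^{-1}J^\top,\qquad \lambda(x)=-(J^\top J)^{-1}J^\top g,
$$

so that $Pg=g+J\lambda$. The stationarity measure is $\mathcal S(x):=\min_{\lambda'}\|g+J\lambda'\|$. It equals $\|Pg\|$ on $\mathcal N$.

**Definition 1** *For $k\ge1$, a random point $x$ is an expected $\epsilon$-KKT point of order $k$ if $\mathbb E\,\mathcal S(x)\le\epsilon$ and $\mathbb E\|c(x)\|^k\le\epsilon^k$.*

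Order $1$ is the criterion used in [1].

**Definition 2** *A memoryless method with batch sizes $(B_f,B_c,B_J)$ iterates*

$$
x_{t+1}=x_t+D(\mathbf G_1,\dots,\mathbf G_{B_f};\mathbf C_1,\dots,\mathbf C_{B_c};\mathbf J_1,\dots,\mathbf J_{B_J}),
$$

*with fresh samples drawn at $x_t$. It returns $x_R$, where $R$ is uniform on $[T]$. The rule $D$ is any measurable map and may use fresh internal randomness. It may depend on $\epsilon$, $T$, the dimensions and the constants in the assumptions.*

This class contains SQP and penalty steps with constant parameters and any averaging, regularization, clipping or normalization. One example is the equality-constrained mini-batch method of [1] with the constant effective stepsize used in its experiments. The class excludes momentum, stored multipliers, adaptive merit parameters and time-varying schedules. The rule is not given $x_t$ itself, since it could then store arbitrary information in the low-order digits of the iterate.

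Section 2 presents the method and Section 3 analyzes it. Section 4 derives the upper bounds. Section 5 proves the lower bounds and the threshold theorem. Section 6 concludes.

## 2 Algorithm framework

The projector $P$ is not a polynomial in $J$, but its positive multiple $\det(J^\top J)P$ is. This multiple has degree two in each column of $J$, which suggests the following construction.

Draw $\mathbf J_1,\dots,\mathbf J_{2m}$. Let the $j$th column of $Y\in\mathbb R^{n\times m}$ be the $j$th column of $\mathbf J_j$. Let the $j$th column of $Y'$ be the $j$th column of $\mathbf J_{m+j}$. With $\operatorname{adj}$ denoting the adjugate, set

$$
\tilde\Pi=\det(Y^\top Y')\,I-Y'\operatorname{adj}(Y^\top Y')\,Y^\top,\qquad \tilde d=-\tilde\Pi\,\mathbf G-\mathbf J_1\mathbf C. \tag{2.1}
$$

No matrix is inverted, so $\tilde d$ is defined for every batch.

**Proposition 1** *Under Assumptions 1–3, for $x\in\mathcal N$,*

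$$
\mathbb E\,\tilde d=-\det(J^\top J)Pg-Jc,\qquad (\mathbb E\|\tilde d\|^p)^{1/p}\le(2L)^{2m+1}+(2L)^2 .
$$

*Proof.* The formula for a bordered determinant gives

$$
v^\top\tilde\Pi v'=\det\big([v\ \ Y]^\top[v'\ \ Y']\big)\qquad\text{for all }v,v'\in\mathbb R^n.
$$

The right side is linear in each of the $2m$ columns of $Y$ and $Y'$. These columns are independent, so taking expectations replaces both $Y$ and $Y'$ by $J$. Thus $\mathbb E\tilde\Pi=\det(J^\top J)P$.

By the Cauchy–Binet formula and the Cauchy–Schwarz and Hadamard inequalities, $\|\tilde\Pi\|$ is at most the product of the $2m$ column norms. Every sample has $L^p$ norm at most $2L$. Both claims now follow from independence. $\square$

We combine the direction with a normalized step of the type used in [1]. The parameter $\omega$ equals $1$ for (2.1). It is included so that one analysis also covers the penalty direction.

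> **Algorithm 1** Memoryless normalized-step method
>
> **Input:** $x_1$, $\eta\in(0,1]$, $\omega\in[\eta,1]$. Set $\alpha=\eta(\omega\eta)^{q-1}$ and $T=\lceil\eta^{-2}(\omega\eta)^{-q}\rceil$.
>
> For $t=1,\dots,T$:
> 1. Draw a fresh batch at $x_t$ and form a direction $\tilde d_t$, for example by (2.1).
> 2. Set $x_{t+1}=x_t+s_t$, where $s_t=\min\{\alpha,\eta/\|\tilde d_t\|\}\,\tilde d_t$.
>
> **Output:** $x_R$, with $R$ uniform on $[T]$.

These parameters satisfy $1\le\alpha\omega\eta^2T\le2$. The analysis uses only the following property of the direction.

**Condition 1** *There are $K\ge1$, $\gamma\in[0,\eta]$ and a function $w:\mathcal N\to[\omega/K,K\omega]$ such that, for $x\in\mathcal N$,*

$$
\mathbb E\|\tilde d\|^p\le K,\qquad \|\mathbb E\tilde d-\bar d\|\le K\omega\eta,\qquad\text{where}\quad \bar d:=-w\,Pg-Jr,\quad r:=c-\gamma\lambda .
$$

## 3 Convergence analysis

Assumptions 1 and 2 and Condition 1 hold throughout this section. Constants $C$ and $C_k$ depend polynomially on $K,L,1/\nu,1/\varrho$, and $C_k$ also depends on $k$. They do not depend on $n$, $\eta$ or $\omega$. Note that $m\le(L/\nu)^2$.

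Let $\mathbb I_t$ be the indicator that $x_1,\dots,x_t\in\mathcal N$. Let $t^*$ be the first $t\le T$ with $x_t\notin\mathcal N$, or $T+1$ if there is none. For any function $V$,

$$
\sum_{t=1}^T\mathbb I_t\big(V(x_{t+1})-V(x_t)\big)=V(x_{t^*})-V(x_1). \tag{3.1}
$$

We start with the usual bias and variance bounds for a clipped step.

**Lemma 1** *If $x_t\in\mathcal N$, then $\|s_t\|\le\eta$, $\|\mathbb E_ts_t-\alpha\bar d_t\|\le2K\alpha\omega\eta$ and $\mathbb E_t\|s_t\|^2\le K\alpha\omega\eta^2$.*

*Proof.* Put $\tau=\eta/\alpha$, so that $\tau^{1-p}=\omega\eta$. We have $\|s_t-\alpha\tilde d_t\|\le\alpha\tau^{1-p}\|\tilde d_t\|^p$ and $\|s_t\|^2\le\alpha^2\tau^{2-p}\|\tilde d_t\|^p$. Now apply Condition 1. $\square$

Since $J^\top P=0$, the tangential part of $\bar d$ does not affect feasibility to first order. This gives exponential control of the violation.

**Lemma 2** *For every $k\ge1$, $\mathbb P(\mathbb I_T=0)\le C_k\eta^k$. If $c(x_1)=\mathbf 0$, then also $\mathbb E\|c(x_R)\|^k\le C_k\eta^k$.*

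*Proof.* The function $h=(\eta^2+\|c\|^2)^{1/2}$ is $L$-Lipschitz, and its gradient $Jc/h$ is $(2L^2/\eta)$-Lipschitz. On $\mathcal N$,

$$
\nabla h^\top\bar d\le-\nu^2\|c\|^2/h+L^2\gamma\|\lambda\|\le-\nu^2h+C\eta .
$$

For $x_t\in\mathcal N$, Lemma 1 therefore gives

$$
\mathbb E_t[h_{t+1}-h_t]\le-\alpha\nu^2h_t+C\alpha\eta,\qquad \mathbb E_t(h_{t+1}-h_t)^2\le C\alpha\eta^2 .
$$

Set $v_t=h_t/(C_1\eta)$ and $W_t=\mathrm e^{v_t}$, where $C_1\ge L$. Then $|v_{t+1}-v_t|\le1$. We use $\mathrm e^z\le1+z+z^2$ for $|z|\le1$, and $\mathrm e^v(2-v)\le\mathrm e$. For large enough $C_1$ these give

$$
\mathbb E_tW_{t+1}-W_t\le\alpha\nu^2W_t(1-v_t)\le\alpha\nu^2(\mathrm e-W_t).
$$

By (3.1),

$$
\mathbb EW_{t^*}+\alpha\nu^2\sum_{t=1}^T\mathbb E[\mathbb I_tW_t]\le W_1+\mathrm e\,\alpha\nu^2T. \tag{3.2}
$$

If $\mathbb I_T=0$, then $W_{t^*}\ge\mathrm e^{\varrho/(C_1\eta)}$. Also $W_1\le\mathrm e^{1+\varrho/(2C_1\eta)}$ and $\alpha T\le2\eta^{-3}$. Hence

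$$
\mathbb P(\mathbb I_T=0)\le C\eta^{-3}\mathrm e^{-\varrho/(2C_1\eta)}\le C_k\eta^k .
$$

If $c(x_1)=\mathbf 0$, then $W_1\le\mathrm e$. Since $\alpha T\ge1$, (3.2) yields $\mathbb E[\mathbb I_RW_R]\le C$. The second claim follows from $\|c_t\|^k\le C_k\eta^kW_t$, the bound $\|c\|\le L$ and the first claim. $\square$

We next bound the normal residual $r$.

**Lemma 3** *It holds that $\mathbb E[\mathbb I_R\|r_R\|^2]\le C\omega\eta^2$.*

*Proof.* Let $\Phi=\gamma f+\frac12\|c\|^2$. Its gradient is $3L^2$-Lipschitz, and $\Phi(x_1)-\inf\Phi\le C$. On $\mathcal N$ we have $\nabla\Phi=\gamma Pg+Jr$, so $\nabla\Phi^\top\bar d\le-\|Jr\|^2$. By Lemma 1, $\gamma\le\eta$ and Young's inequality,

$$
\begin{aligned}
\mathbb E_t\Phi_{t+1}-\Phi_t&\le-\alpha\|J_tr_t\|^2+2K\alpha\omega\eta\,(\gamma L+\|J_tr_t\|)+C\alpha\omega\eta^2\\
&\le-\tfrac12\alpha\nu^2\|r_t\|^2+C\alpha\omega\eta^2 .
\end{aligned}
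$$

Sum by (3.1) and use $1/(\alpha T)\le\omega\eta^2$. $\square$

For stationarity we use a variant of Fletcher's Lagrangian, which is also the merit function in [6, 18]. Our multiplier $\lambda(x)$ is only Lipschitz, so we smooth it at the scale of the normal residual.

**Lemma 4** *It holds that $\mathbb E[\mathbb I_R\,\mathcal S(x_R)^2]\le C\eta^2$.*

*Proof.* Put $\sigma=\sqrt\omega\,\eta$. The map $\lambda$ is bounded and $C$-Lipschitz on $\mathcal N$. Extend each component to a bounded Lipschitz function on $\mathbb R^n$ and apply Lemma 8. This gives a bounded map $\hat\lambda$ such that $\|\hat\lambda-\lambda\|\le C\sigma$ on $\mathcal N$, $\|\nabla\hat\lambda\|\le C$, and $\nabla\hat\lambda$ is $(C/\sigma)$-Lipschitz. Define

$$
\Psi=f+\hat\lambda^\top c-\tfrac\gamma2\|\hat\lambda\|^2,\qquad \hat r=c-\gamma\hat\lambda .
$$

Then $\Psi(x_1)-\inf\Psi\le C$ and $\nabla\Psi=g+J\hat\lambda+\nabla\hat\lambda\,\hat r$. On $\mathcal N$ it follows that $\|\nabla\Psi-Pg\|\le C(\sigma+\|r\|)$.

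Let $\Delta$ denote the increment from $x\in\mathcal N$ to $x+s$. Then

$$
\begin{aligned}
\Delta\Psi&=\Delta f+\hat\lambda^\top\Delta c+\hat r^\top\Delta\hat\lambda+\Delta\hat\lambda^\top\Delta c-\tfrac\gamma2\|\Delta\hat\lambda\|^2\\
&\le\nabla\Psi^\top s+C\big(1+\|r\|/\sigma\big)\|s\|^2 .
\end{aligned}
$$

Also $(Pg)^\top\bar d=-w\,\mathcal S^2$ and $\|\bar d\|\le C(\omega\mathcal S+\|r\|)$. Lemma 1 now gives

$$
\begin{aligned}
\frac{\mathbb E_t\Psi_{t+1}-\Psi_t}{\alpha}\le{}&-\frac\omega K\mathcal S_t^2+C(\sigma+\|r_t\|)(\omega\mathcal S_t+\|r_t\|)\\
&+C\omega\eta\,(\mathcal S_t+\sigma+\|r_t\|)+C\sigma(\sigma+\|r_t\|).
\end{aligned}
$$

By Young's inequality and $\omega\eta\le\sigma$, the right side is at most $-\frac{\omega}{2K}\mathcal S_t^2+C(\sigma^2+\|r_t\|^2)$. Sum by (3.1), apply Lemma 3 and divide by $\omega$. $\square$

**Theorem 1** *Under Assumptions 1 and 2 and Condition 1, Algorithm 1 satisfies*

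$$
\mathbb E\,\mathcal S(x_R)^2+\mathbb E\|c(x_R)\|^2\le C\eta^2 .
$$

*If $c(x_1)=\mathbf 0$, then also $\mathbb E\|c(x_R)\|^k\le C_k\eta^k$ for every $k\ge1$.*

*Proof.* On $\{\mathbb I_R=1\}$, use Lemmas 3 and 4 and $\|c\|\le\|r\|+C\eta$. By Lemma 2, the complementary event has probability at most $C\eta^2$, and both residuals are at most $L$ there. The last claim is part of Lemma 2. $\square$

## 4 Sample Complexity Analysis

In this section $\eta$ is a sufficiently small constant multiple of $\epsilon$. Theorem 1 then gives an expected $\epsilon$-KKT point of order $2$. If $c(x_1)=\mathbf 0$, it gives one of any prescribed order $k$. The statements in Sections 4.1–4.3 are meant in this sense.

### 4.1 Complexity bounds with $2m$ Jacobian samples

**Theorem 2** *Under Assumptions 1–3, Algorithm 1 with direction (2.1) and $\omega=1$ is memoryless with batch sizes $(1,1,2m)$. It returns an expected $\epsilon$-KKT point from $\mathcal O(\epsilon^{-2-q})$ samples.*

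*Proof.* By Proposition 1, Condition 1 holds with $\gamma=0$, $w=\det(J^\top J)\in[\nu^{2m},L^{2m}]$, and a constant $K$ depending only on $L,\nu,m$. Apply Theorem 1 with $T=\lceil\eta^{-2-q}\rceil$. $\square$

**Discussion 1** The mini-batch bound of [1, Theorem 5] has the same order for gradients and Jacobians. It needs $\mathcal O(\epsilon^{-2-2q})$ constraint values, and all of its batches grow with $1/\epsilon$. The matrix $\tilde\Pi$ uses only one column from each sample, so it requires $2m$ constraint gradients in total. If the $m$ constraints are sampled independently of one another, two Jacobian samples already supply these independent columns.

### 4.2 Complexity bounds with one Jacobian sample

Below the threshold we use the classical quadratic penalty direction.

**Theorem 3** *Under Assumptions 1–3, Algorithm 1 with $\tilde d=-\eta\mathbf G-\mathbf J\mathbf C$ and $\omega=\eta$ is memoryless with batch sizes $(1,1,1)$. It returns an expected $\epsilon$-KKT point from $\mathcal O(\epsilon^{-2-2q})$ samples.*

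*Proof.* We have $(\mathbb E\|\tilde d\|^p)^{1/p}\le2L+4L^2$ and

$$
\mathbb E\tilde d=-\eta g-Jc=-\eta Pg-J(c-\eta\lambda).
$$

Thus Condition 1 holds with $w=\gamma=\eta$. Apply Theorem 1 with $T=\lceil\eta^{-2-2q}\rceil$. $\square$

### 4.3 Application to problems with many constraints

The constant in Theorem 2 is exponential in $m$. A polylogarithmic batch removes this dependence. We use a product estimator of the kind familiar from bilevel optimization [19].

**Proposition 2** *Let $M=\lceil(5(L/\nu)^2\log(\mathrm e/\eta))^q\rceil$ and $\vartheta=M^{-1/p}/(5L^2)$. Under Assumptions 1–3, Algorithm 1 with $\omega=1$ and*

$$
\tilde d=-\prod_{i=1}^M\big(I-\vartheta\,\mathbf J_{2i-1}\mathbf J_{2i}^\top\big)\mathbf G-\mathbf J_1\mathbf C
$$

*returns an expected $\epsilon$-KKT point from $\mathcal O(\epsilon^{-2-q}\log^q(1/\epsilon))$ samples. For fixed $p$ and $k$, the constant is polynomial in $L,1/\nu,1/\varrho$.*

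*Proof.* The mean of $\tilde d$ is $-(I-\vartheta JJ^\top)^Mg-Jc$. It lies within $L\mathrm e^{-M\vartheta\nu^2}\le L\eta$ of $-Pg-Jc$.

For fixed $v$, the vector $\vartheta(JJ^\top-\mathbf J_1\mathbf J_2^\top)v$ has mean zero and $L^p$ norm at most $M^{-1/p}\|v\|$. Since $\|I-\vartheta JJ^\top\|\le1$, Lemma 9 shows that each factor multiplies the $p$th moment by at most $1+2/M$. The whole product multiplies it by at most $\mathrm e^2$. Hence Condition 1 holds with $w=1$, $\gamma=0$ and $K$ polynomial in $L$. Apply Theorem 1. $\square$

### 4.4 Extension to non-negativity bounds

We now add the constraint $x\ge\mathbf 0$, which gives the main problem of [1]. We replace Assumption 2 by a near-active condition modeled on [1, Assumption 5]. Here $I_{\mathcal I}$ has the coordinate vectors indexed by $\mathcal I$ as its columns.

**Assumption 4** *We have $x_1\ge\mathbf 0$ and $\|c(x_1)\|\le\varrho/2$. If $x\ge\mathbf 0$, $\|c(x)\|\le\varrho$ and $\mathcal I=\{i:x_i\le\varrho\}$, then $\|[\nabla c(x)\ \ I_{\mathcal I}]v\|\ge\nu\|v\|$ for all $v$.*

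**Corollary 1** *Suppose Assumptions 1 and 3 hold on the non-negative orthant, together with Assumption 4. There is a method with batch sizes $(1,1,2m)$ that stores only its current iterate and has the following guarantee. From $\mathcal O(\epsilon^{-2-q})$ samples it returns $x\ge\mathbf 0$ for which some $\lambda$ and $\mu\ge\mathbf 0$ satisfy*

$$
\mathbb E\|\nabla f(x)+\nabla c(x)\lambda-\mu\|\le\epsilon,\qquad \mathbb E\|c(x)\|\le\epsilon,\qquad \mathbb E\,\mu^\top x\le\epsilon .
$$

*Here the constant also depends on $n$.*

*Proof.* Let $\eta\le1/4$. Define scalar functions by $X(0)=U(1)=0$ and

$$
X'(z)=\min\{z_+,1\},\qquad U'(z)=-\eta\Big(\frac1{\max\{z,\sqrt\eta\}}-1\Big)_+ .
$$

Both are non-negative and have bounded $1$-Lipschitz derivatives. Applying $X$ coordinatewise, consider

$$
\min_z\ f(X(z))+\sum_iU(z_i)\quad\text{s.t.}\quad c(X(z))=\mathbf 0,
$$

started from the non-negative preimage of $x_1$. By the chain rule, this problem satisfies Assumptions 1 and 3 with constants independent of $\eta$.

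Assumption 4 implies that the rows of $\nabla c(x)$ outside $\mathcal I$ form a matrix whose smallest singular value is at least $\nu$. On those rows $X'(z_i)\ge\min\{1,\sqrt{2\varrho}\}$. Hence Assumption 2 holds as well.

Run the method of Theorem 2, let $z$ be its output, and put $x=X(z)$. Take $\lambda$ to be the least-squares multiplier of the transformed problem if $\|c(x)\|\le\varrho$, and zero otherwise. Set

$$
v=\nabla f(x)+\nabla c(x)\lambda,\qquad e_i=X'(z_i)v_i+U'(z_i).
$$

Then $\|v\|\le C$. Theorem 1 and Markov's inequality give $\mathbb E\|e\|^2+\mathbb E\|c(x)\|^2\le C\eta^2$.

Let $\mu_i=(v_i)_+$ if $z_i<1$, and $\mu_i=0$ otherwise. For $z_i\ge1$ we have $v_i-\mu_i=e_i$. For $z_i<1$ only negative $v_i$ contribute to $v-\mu$, and then $|e_i|=X'(z_i)|v_i|+|U'(z_i)|$. There are three cases.

- If $z_i\ge1/2$, then $|v_i|\le2|e_i|$.
- If $\sqrt\eta\le z_i<1/2$, then $|e_i|\ge z_i|v_i|+\eta/(2z_i)\ge\sqrt{2\eta|v_i|}$.
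- If $z_i<\sqrt\eta$, then $|e_i|\ge\sqrt\eta/2$, so $|v_i|\le Ce_i^2/\eta$.

Thus $\|v-\mu\|\le2\|e\|+C\|e\|^2/\eta$. Finally, $x_i\mu_i$ vanishes unless $0<z_i<1$, and in that case

$$
x_i\mu_i\le\tfrac12z_i\big(|e_i|+|U'(z_i)|\big)\le|e_i|+\eta .
$$

All three expected residuals are therefore $\mathcal O(\eta)$. $\square$

**Discussion 2** For constraint values and Jacobians, Corollary 1 replaces the exponent $\frac{3p+1}{p-1}$ of [1, Theorem 2] by $\frac{3p-2}{p-1}$. It is also half the exponent obtained with momentum in [7]. The hypotheses are not identical: we impose regularity on a neighborhood of the feasible set that contains $x_1$, whereas [1] imposes it along the iterates.

## 5 Lower Bounds

We construct problems in which the method must move along a hidden tangent direction $u$. This direction appears only in rare, large samples, which we call outliers. With fewer than $2m$ Jacobian samples, we can arrange that batches with one outlier have no mean response to the slope along $u$ at feasible points. What remains is too weak to move the iterate quickly, unless the steps are so noisy that they cannot hold it at a solution.

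### 5.1 An algebraic obstruction

Let $\mathcal K$ be the set of pairs $(\lambda,A)\in\mathbb R^m\times\mathbb R^{(m+1)\times m}$ such that $\|\lambda\|\le1$ and all singular values of $A$ lie in $[1,2]$. This set is compact and has nonempty interior. It is connected, by the polar decomposition and the connectedness of $SO(m+1)$. The number $2m$ enters the lower bound only through the next lemma.

**Lemma 5** *For all $m,B_f\ge1$ there is $c_0\in(0,1]$ with the following property. Let $\kappa(g,A)\in\mathbb R$ and $\beta(g,A)\in\mathbb R^m$ be polynomials of degree at most $B_f$ in $g\in\mathbb R^{m+1}$ and at most $2m-1$ in $A$. Then there are $(\lambda,A)\in\mathcal K$ and a unit vector $(a,b)\in\mathbb R\times\mathbb R^m$ such that*

$$
a\,\kappa(-A\lambda,A)+b^\top\beta(-A\lambda,A)=0,\qquad a+b^\top\lambda\ge c_0. \tag{5.1}
$$

*Proof.* The functions $V(\lambda,A)=(\kappa,\beta)(-A\lambda,A)$ on $\mathcal K$ form a finite-dimensional space. The maximum of $a+b^\top\lambda$ over unit vectors orthogonal to $V$ equals the distance from $(1,\lambda)$ to $\mathbb RV$.

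Suppose the lemma fails. Then for each $i\ge1$ there is $V_i=(\kappa_i,\beta_i)$ for which this distance is less than $1/i$ everywhere on $\mathcal K$. In particular $\kappa_i$ has no zero on $\mathcal K$. By connectedness and scaling, we may assume $\kappa_i>0$ and $\max_{\mathcal K}\|V_i\|=1$.

The sine of the angle between $V_i$ and $(1,\lambda)$ is less than $1/i$. A limit point $V=(\kappa,\beta)$ therefore satisfies $\max_{\mathcal K}\|V\|=1$, $\kappa\ge0$ on $\mathcal K$, and

$$
\beta(-A\lambda,A)=\kappa(-A\lambda,A)\,\lambda . \tag{5.2}
$$

Since $\mathcal K$ has interior points, the polynomial identity (5.2) holds for all $(\lambda,A)$.

Fix $(\lambda,A)\in\mathcal K$ with every $\lambda_j\ne0$. Put $g=-A\lambda$ and $Q(t)=\kappa(g,A\operatorname{diag}t)$ for $t\in\mathbb R^m$. When all $t_j\ne0$, we may apply (5.2) to the pair $((\operatorname{diag}t)^{-1}\lambda,\,A\operatorname{diag}t)$. This gives

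$$
\lambda_jQ(t)=t_j\,\beta_j(g,A\operatorname{diag}t),\qquad j=1,\dots,m .
$$

Hence every monomial of $Q$ contains every variable. Since $\deg Q<2m$, each monomial contains some variable to the first power exactly. It follows that

$$
\sum_{t\in\{\pm1\}^m}Q(t)=0 .
$$

Each term is a value of $\kappa$ on $\mathcal K$ and is thus non-negative. So $\kappa(g,A)=Q(1,\dots,1)=0$. By continuity $\kappa$ vanishes on $\mathcal K$, and by (5.2) so does $V$. This contradicts $\max_{\mathcal K}\|V\|=1$. $\square$

### 5.2 Hard problems and oracles

Fix the batch sizes and let $B=B_f+B_c+B_J$. Let $\theta\in(0,1/16]$ be a constant to be chosen later, and define

$$
\delta=\frac{\epsilon}{c_0\theta},\qquad \pi=\delta^q,\qquad \ell=\frac1\delta,\qquad [s]_\delta=\max\{-\delta,\min\{s,\delta\}\}.
$$

We take $\epsilon$ small enough that $\delta\le\theta$. Three cases are treated together.

- **(a)** $B_J$ is arbitrary and the order is $k=1$. Put $\Gamma=1$.
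- **(b)** $B_J<2m$ and the order is $k=1$. Put $\Gamma=\delta$.
- **(c)** $B_J<2m$ and the order is $k>q/2$. Put $\Gamma=\delta^{q/2}$.

In the rest of this section, $C$ depends only on $B$. In particular it does not depend on $\theta$, $\epsilon$ or the rule $D$.

**Problems.** Identify $\mathbb R^{m+1}$ with the span $E$ of the first $m+1$ coordinate vectors. Take a unit vector $u\perp E$ and write $y=u^\top x$. Take $(\lambda,A)\in\mathcal K$ and a unit vector $(a,b)$ with $a+b^\top\lambda\ge c_0$. We use two profiles with $\phi(0)=0$:

$$
\text{(I)}\quad\phi'(y)=[y]_\delta,\qquad\qquad\text{(II)}\quad\phi'(y)=[y-\ell]_\delta .
$$

Both satisfy $\phi\ge-1$. Let $\operatorname{sat}$ act coordinatewise, with $\operatorname{sat}(0)=0$ and $\operatorname{sat}'(z)=\min\{1,(2-|z|)_+\}$. Define

$$
c(x)=\operatorname{sat}\big(A^\top x+b\,\phi(y)\big),\qquad f(x)=-\lambda^\top c(x)+(a+b^\top\lambda)\,\phi(y),\qquad x_1=\mathbf 0 .
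$$

Then $c(x_1)=\mathbf 0$, and Assumption 1 holds with $L$ depending only on $m$. Whenever $\|c(x)\|\le1$,

$$
\nabla f(x)=-A\lambda+a\,\phi'(y)\,u,\qquad \nabla c(x)=A+\phi'(y)\,ub^\top . \tag{5.3}
$$

Thus Assumption 2 holds with $\nu=\varrho=1$.

At every $x$, the range of $\nabla c(x)$ is contained in the range of $A+\phi'(y)ub^\top$. For every $z\in\mathbb R^m$,

$$
\|u-(A+\phi'(y)ub^\top)z\|^2\ge\|z\|^2+(1-\|z\|)_+^2\ge\tfrac12 .
$$

Since $\nabla f+\nabla c\,\lambda=(a+b^\top\lambda)\phi'(y)u$, we conclude that

$$
\mathcal S(x)\ge\tfrac12c_0|\phi'(y)|\qquad\text{for all }x. \tag{5.4}
$$

**Gradient and Jacobian oracles.** Consider a $d$-dimensional Euclidean space with orthonormal basis $(\mathbf e_i)$, and a vector $v$ with $\|v\|\le\rho$. Let $\mathsf U_\rho(v)$ be the law that puts mass $\frac1{2d}(1\pm\frac{v_i}{2\rho})$ at $\pm2d\rho\,\mathbf e_i$. Its mean is $v$, and its support does not depend on $v$. Its masses are affine in $v$ and lie between $1/2$ and $3/2$ times those of $\mathsf U_\rho(0)$.

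With probability $1-\pi$, a gradient or Jacobian sample is drawn from $\mathsf U_{4\sqrt m}(v/(1-\pi))$. Here $v$ is the projection of $\nabla f(x)$, or of the columns of $\nabla c(x)$, onto $E$. With probability $\pi$, the sample is an outlier:

$$
\mathbf G=uz,\ \ z\sim\mathsf U_{3\delta/\pi}\big(u^\top\nabla f(x)/\pi\big);\qquad \mathbf J=uz^\top,\ \ z\sim\mathsf U_{3\delta/\pi}\big(\nabla c(x)^\top u/\pi\big).
$$

Both oracles are unbiased. Outliers contribute at most $\pi(6m\delta/\pi)^p=(6m)^p$ to the $p$th moment.

**Value oracle.** In cases (a) and (b), a value sample has law $\mu_c=\mathsf U_{4\sqrt m}(c)$, where $c=c(x)$. Put $\chi(c)=\|c\|$.

In case (c), let $j_*=\lceil q\log_2(1/\epsilon)\rceil$ and $\rho_j=\epsilon\,2^{(j_*-j)/(2k)}$. The law $\mu_c$ is a mixture of $j_*$ components. Component $j\ge2$ has weight $2^{-j}$ and is of the form $\mathsf U_{2^j\rho_j}(\cdot)$. Component $1$ has the remaining weight and is of the form $\mathsf U_{4\sqrt m}(\cdot)$.

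The active component is the largest $j\ge2$ with $\|c\|\le\rho_j$, or $j=1$ if there is none. Its mean is $c$ divided by its weight, and the other components have mean zero. The components $j\ge2$ contribute

$$
(2m)^p\sum_{j=2}^{j_*}2^{j(p-1)}\rho_j^p\le2(2m)^p\sum_{i\ge0}2^{-i(p-1-\frac p{2k})}
$$

to the $p$th moment. The series converges because $k>q/2$. Put $\chi(c)=2\epsilon^{q/2}\big(1+(\|c\|/\epsilon)^k\big)$.

In all three cases, Assumption 3 holds with $L$ depending only on $m,p,k$. Moreover,

$$
\Big\|\frac{d\mu_c}{d\mu_0}-1\Big\|_{L^2(\mu_0)}\le\chi(c),\qquad\text{and}\qquad\chi(c)\ge1\ \text{ if }\|c\|>1. \tag{5.5}
$$

In case (c), the norm in (5.5) is at most $2^{-j/2}$, where $j$ is the active component. If $j=j_*$, this is at most $\epsilon^{q/2}$. If $j<j_*$, then $\|c\|>\rho_{j+1}$, which gives $2^{-j/2}\le\sqrt2\,\epsilon^{q/2}(\|c\|/\epsilon)^k$. The remaining claims in (5.5) are immediate.

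### 5.3 The mean step along the hidden direction

We regard each sample as labeled by its mixture component. A batch then takes finitely many values. Let $\mathsf P_x$ be its law at $x$, and let $\mathsf P_\circ$ be the law obtained by replacing every $\mathsf U_\rho(v)$ by $\mathsf U_\rho(0)$. Then

$$
2^{-B}\le\frac{d\mathsf P_x}{d\mathsf P_\circ}\le2^B . \tag{5.6}
$$

Write $\mathsf E_x$ and $\mathsf E_\circ$ for the corresponding expectations, including the internal randomness of the rule. Let $s=u^\top D$. We measure its fluctuations by

$$
H=\mathsf E_\circ\,\mathsf h(s),\qquad \mathsf h(s)=\min\{s^2/\delta,\ |s|,\ \ell\}.
$$

**Lemma 6** *Let $n$ be sufficiently large. For every rule $D$, one can choose $u$, $(\lambda,A,a,b)$ and a number $\bar v$ such that, for both profiles and all $x$,*

$$
\big|\mathsf E_x[s]_\delta-\bar v\big|\le C\sqrt{\delta\pi H}\cdot\begin{cases}1&\text{in case (a)},\\ \sqrt\pi+\chi(c(x))&\text{in cases (b) and (c)}.\end{cases}
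$$

*The required dimension is independent of $\epsilon$ in cases (a) and (b). It is $\mathcal O(\log^{B_c}(1/\epsilon))$ in case (c).*

*Proof.* Let $\psi$ be the conditional mean of $[u^\top D]_\delta$ given the batch, and let $N$ be the number of outliers in the batch. The set $\mathcal B_0$ of batches with $N=0$ does not depend on $u$. For each batch in $\mathcal B_0$, the value of $\psi$ is a continuous odd function of $u$. If $n\ge m+2+|\mathcal B_0|$, Lemma 10 gives a unit vector $u\perp E$ such that $\psi=0$ on $\mathcal B_0$. Counting $\mathcal B_0$ gives the stated dimension. Fix this $u$.

Since $[s]_\delta^2\le\delta\,\mathsf h(s)$, we have $\mathsf E_\circ\psi^2\le\delta H$. Also $\mathsf P_\circ(N\ge i)\le(B\pi)^i$. By (5.6) and the Cauchy–Schwarz inequality,

$$
|\mathsf E_x\psi|\le C\sqrt{\delta\pi H},\qquad |\mathsf E_x[\psi\,\mathbb I_{N\ge2}]|\le C\pi\sqrt{\delta H}. \tag{5.7}
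$$

The first bound proves case (a), with $\bar v=0$, $(a,b)=(1,\mathbf 0)$ and any $(\lambda,A)\in\mathcal K$.

Now let $B_J<2m$. Let $\mathsf E_x'$ be obtained from $\mathsf E_x$ by drawing the value samples from $\mu_0$. Under $\mathsf P_\circ$, the likelihood ratio of the value samples is independent of $N$. By (5.5), it differs from $1$ by at most $C\chi(c(x))$ in $L^2$. The Cauchy–Schwarz inequality therefore gives

$$
\big|\mathsf E_x[\psi\,\mathbb I_{N=1}]-\mathsf E'_x[\psi\,\mathbb I_{N=1}]\big|\le C\sqrt{\delta\pi H}\,\chi(c(x)). \tag{5.8}
$$

Suppose $\|c(x)\|\le1$, so that (5.3) holds, and put $g=-A\lambda$. Under $\mathsf E'_x$, the probability of a batch with $N=1$ is a product of one factor per sample. The outlier's factor is affine in $\phi'(y)\,(a,b)$. The other gradient factors are affine in $g$, the other Jacobian factors are affine in $A$, and the value factors are constant. Hence

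$$
\mathsf E'_x[\psi\,\mathbb I_{N=1}]=v(g,A)+\phi'(y)\big(a\,\kappa(g,A)+b^\top\beta(g,A)\big).
$$

The polynomials $v,\kappa,\beta$ do not depend on $x$, on the profile or on $(\lambda,A,a,b)$. They have degree at most $B_f$ in $g$ and at most $B_J\le2m-1$ in $A$.

Choose $(\lambda,A,a,b)$ by Lemma 5, and set $\bar v=v(-A\lambda,A)$. The term containing $\phi'(y)$ vanishes. Then (5.7) and (5.8) prove the claim when $\|c(x)\|\le1$.

The argument for (5.7) also gives $|\bar v|\le C\sqrt{\delta\pi H}$. When $\|c(x)\|>1$, the claim follows from this bound, (5.7) and $\chi\ge1$. $\square$

### 5.4 The threshold theorem

We use two test functions. Let $F_0$ vanish on $(-\infty,-2\delta]$. Let its derivative be continuous, equal to $1$ on $[2\delta,\ell]$, equal to $0$ outside $[-2\delta,\ell+4\delta]$, and linear on the two remaining intervals. Put $F_1(y)=F_0(y)+F_0(-y)$.

Then $0\le F_i\le4\ell$, $F_0(0)=\delta/2$, and $F_0(y)=y$ on $[2\delta,\ell]$. Also $F_0'\ge1/4$ on $[-\delta,\delta]$, and $|F_1'(y)|\le\min\{|y|/\delta,1\}$ for all $y$.

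**Lemma 7** *Let $\mathcal R_i(y,s)=F_i(y+s)-F_i(y)-F_i'(y)[s]_\delta$. Then $|\mathcal R_i(y,s)|\le6\,\mathsf h(s)$ for $i=0,1$. If $|y|\le\delta$, then $\mathcal R_1(y,s)\ge\mathsf h(s)/16$.*

*Proof.* We have $|\mathcal R_0|\le s^2/(8\delta)$ for $|s|\le\delta$. Otherwise $|\mathcal R_0|\le\min\{|s|,2\ell\}+\delta$. So $|\mathcal R_0|\le3\mathsf h$, and the first claim follows.

Let $|y|\le\delta$. Since $F_1'(z)=z/(2\delta)$ on $[-2\delta,2\delta]$, we have $\mathcal R_1=s^2/(4\delta)$ for $|s|\le\delta$. For $s>\delta$,

$$
\mathcal R_1=\frac\delta4+\int_\delta^sF_1'(y+z)\,dz\ge\frac\delta4+\big(\min\{s,\ell\}-4\delta\big)_+\ge\frac{\min\{s,\ell\}}{16}.
$$

The case $s<-\delta$ is symmetric. $\square$

**Theorem 4** *Fix $m$, $p$, $k$ and the batch sizes. Let $\nu,\varrho\le1$ and $L\ge L_0(m,p,k)$. Let $\epsilon$ be small and let $n$ be as large as Lemma 6 requires. Suppose a memoryless method returns an expected $\epsilon$-KKT point of order $k$ on every problem satisfying Assumptions 1–3 with $c(x_1)=\mathbf 0$. Then*

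$$
T=\Omega(\epsilon^{-2-q})\ \text{ in case (a)},\qquad T=\Omega(\epsilon^{-4-q})\ \text{ in case (b)},\qquad T=\Omega(\epsilon^{-2-2q})\ \text{ in case (c)}.
$$

*Proof.* Take the two problems given by Lemma 6. They share the numbers $H$ and $\bar v$. Put $\mathcal E=\Gamma\sqrt{\delta\pi H}$.

On either problem, the feasibility guarantee gives $\mathbb E\chi(c(x_R))\le\epsilon$ in case (b) and $\mathbb E\chi(c(x_R))\le4\epsilon^{q/2}$ in case (c). Since $\epsilon\le\delta$ and $q\ge2$, Lemma 6 implies in all three cases that

$$
\sum_{t=1}^T\mathbb E\big|\mathsf E_{x_t}[s]_\delta-\bar v\big|\le CT\mathcal E. \tag{5.9}
$$

The stationarity guarantee and (5.4) give

$$
\sum_{t=1}^T\mathbb E\,\frac{|\phi'(y_t)|}{\delta}\le2\theta T. \tag{5.10}
$$

For profile (II) the first term in (5.10) equals $1$. Hence $T\ge1/(2\theta)$.

*Step 1: staying at a solution.* Use profile (I). By (5.10), there is $T'\in(T/2,T]$ with $\mathbb P(|y_{T'}|>\delta)\le4\theta$. Therefore

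$$
|\mathbb EF_i(y_{T'})-F_i(0)|\le C(\delta+\theta\ell)\le C\theta\ell,\qquad i=0,1. \tag{5.11}
$$

Inequality (5.10) also gives

$$
\sum_{t<T'}\mathbb P(|y_t|>\delta)\le2\theta T,\qquad \sum_{t<T'}\mathbb P(|y_t|\le\delta)\ge\frac T4,\qquad \sum_{t<T'}\mathbb E|F_1'(y_t)|\le2\theta T .
$$

The left side of (5.11) is the absolute value of the telescoping sum

$$
\sum_{t<T'}\mathbb E\Big[F_i'(y_t)\,\mathsf E_{x_t}[s]_\delta+\mathsf E_{x_t}\mathcal R_i(y_t,s)\Big].
$$

For $i=1$, Lemma 7, (5.6) and (5.9) yield

$$
2^{-B-6}HT\le C\big(\theta HT+\theta|\bar v|T+\mathcal ET+\theta\ell\big).
$$

For $i=0$, the same tools and $\sum_{t<T'}\mathbb EF_0'(y_t)\ge T/16$ yield

$$
|\bar v|T\le C\big(HT+\mathcal ET+\theta\ell\big).
$$

For small enough $\theta$, these two inequalities give $H+|\bar v|\le C(\mathcal E+\theta\ell/T)$. Applying Young's inequality to $\mathcal E=\Gamma\sqrt{\delta\pi H}$, we obtain

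$$
H+|\bar v|+\mathcal E\le C\big(\delta\pi\Gamma^2+\theta\ell/T\big). \tag{5.12}
$$

*Step 2: reaching a distant solution.* Use profile (II). By (5.10), there is $t\le T$ with $\mathbb P(|y_t-\ell|\le\delta)\ge1/2$. Hence $\mathbb EF_0(y_t)-F_0(0)\ge\ell/4$. Telescope as above and use Lemma 7, (5.6), (5.9) and (5.12):

$$
\frac\ell4\le CT\big(|\bar v|+\mathcal E+H\big)\le C\big(T\delta\pi\Gamma^2+\theta\ell\big).
$$

Now fix $\theta$ small enough for Step 1 and so that $C\theta\le1/8$ in the last display. Then

$$
T\ge\frac{1}{8C\,\delta^{2+q}\,\Gamma^2}.
$$

Since $\delta$ is a constant multiple of $\epsilon$, the three values of $\Gamma$ give the three bounds. $\square$

For given batch sizes, consider the least horizon at which some memoryless method returns an expected $\epsilon$-KKT point of order $k$ on every problem in dimension $n$ satisfying Assumptions 1–3 with $c(x_1)=\mathbf 0$. Let $T_k(\epsilon)$ be the supremum of this horizon over $n$. The batch sizes are fixed, so $T_k(\epsilon)$ is also the sample complexity up to a constant.

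**Theorem 5** *Fix $p\in(1,2]$, $m\ge1$, $k\ge1$ and $B_f,B_c,B_J\ge1$. Let $\nu,\varrho\in(0,1]$ and $L\ge L_0(m,p,k)$. The following hold as $\epsilon\to0$.*

1. *If $B_J\ge2m$, then $T_k(\epsilon)=\Theta(\epsilon^{-\frac{3p-2}{p-1}})$.*
2. *If $B_J<2m$, and either $p=2$ or $k>\frac p{2(p-1)}$, then $T_k(\epsilon)=\Theta(\epsilon^{-\frac{4p-2}{p-1}})$.*
3. *If $B_J<2m$, then for all $p$ and $k$, $T_k(\epsilon)=\Omega(\epsilon^{-2-\frac{3p-2}{p-1}})$ and $T_k(\epsilon)=\mathcal O(\epsilon^{-\frac{4p-2}{p-1}})$.*

*Proof.* The upper bounds are Theorems 2 and 3, with surplus samples ignored. By Jensen's inequality, a point of order $k$ is also of order $1$. The lower bounds therefore follow from Theorem 4. For $p=2$, the exponents $4+q$ and $2+2q$ coincide. $\square$

**Discussion 3** The exponent $\frac{4p-2}{p-1}$ equals the constraint-value exponent of the equality-constrained mini-batch method in [1]. Theorem 5 shows that it is the true exponent for memoryless methods below the threshold, and that one Jacobian sample per step attains it. The proof explains why $q$ doubles: a rare constraint-value event and a rare derivative outlier must meet in the same batch. The hard oracles are general sampling laws, as in [14]. They are not required to be derivatives of a single smooth sample function.

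## 6 Conclusion

For $m$ expectation equality constraints, $2m$ Jacobian samples per step are necessary and sufficient for a memoryless method with fixed batches to match the unconstrained sample complexity. Sufficiency comes from a determinant with independent columns. Necessity comes from the fact that a non-negative polynomial divisible by $m$ distinct variables has degree at least $2m$, unless it is zero.

The threshold concerns fixed $m$ and fixed batch sizes as $\epsilon\to0$. By Proposition 2, polylogarithmic batches recover the faster exponent for any $m$. Two questions remain open. For $p<2$ and order $k\le q/2$, our bounds below the threshold do not match. We also do not know how much a time-varying rule can gain there.

## A Technical Lemmas

We use three known results.

**Lemma 8 (Lasry–Lions [20])** *Let $\varphi:\mathbb R^n\to\mathbb R$ be bounded and $\Lambda$-Lipschitz, and let $\sigma>0$. The function*

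$$
\hat\varphi(x)=\sup_z\inf_y\Big\{\varphi(y)+\frac{\|z-y\|^2}{4\sigma}-\frac{\|x-z\|^2}{2\sigma}\Big\}
$$

*is $\Lambda$-Lipschitz, has a $(1/\sigma)$-Lipschitz gradient, and satisfies $|\hat\varphi-\varphi|\le\Lambda^2\sigma$.*

**Lemma 9 ([21]; see also [1, proof of Lemma 10])** *If $p\in(1,2]$, $v$ is a fixed vector and $\mathbb EZ=\mathbf 0$, then $\mathbb E\|v+Z\|^p\le\|v\|^p+2^{2-p}\,\mathbb E\|Z\|^p$.*

**Lemma 10 (Borsuk–Ulam)** *Every continuous odd map from the unit sphere of $\mathbb R^{d'}$ to $\mathbb R^d$ with $d<d'$ has a zero.*
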